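# The Locality Exponent of CES Fisher Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a trading network must be examined, in the worst case, to predict one buyer's equilibrium utility. The setting is a Fisher market on a graph with $n$ buyers of equal endowment, each having a CES utility with elasticity of substitution at least $\sigma$. For a fixed small relative error, the necessary and sufficient radius has order $\log n$ if $\sigma\ge 1/2$, and order $n^{1/q}$ if $\sigma<1/2$, where $q=q(\sigma)\ge2$ is explicit. The same number is a critical dimension. For markets laid out on $\mathbb Z^d$ with bounded money per site, the worst-case influence of distant shocks vanishes if and only if $\sigma\ge1/2$ or $d\le q(\sigma)$.

## 1 Introduction

Since the work of Fisher [1891] and Arrow and Debreu [1954], market equilibrium has been understood as a global object, in which all prices are determined together. Kakade et al. [2004a] placed the classical models on a network, where this view can be tested: does a trader really depend on parties many links away?

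Kakade et al. [2004b] proposed estimating the equilibrium near a trader by solving only the small economy around that trader. For linear utilities they proved that such local prices bracket the global ones, and their simulations on preferential attachment networks showed rapid convergence. They proved no rate, noted that the method can perform badly on other graphs, and left nonlinear utilities open.

Related questions have been studied elsewhere. Hajek [1996] examined boundary effects in load balancing, which corresponds to a market for a single good. For a special case, the local density of a graph, Christiansen et al. [2024] showed that radius $O(\varepsilon^{-2}\log^2n)$ gives relative error $\varepsilon$, and asked whether this can be improved. Convergence rates of decentralized market dynamics (Birnbaum et al. [2011], Cheung et al. [2018]) also limit how far information must travel. Rebeschini and Tatikonda [2015] prove decay of influence for smooth, strongly convex flow problems on expanders. Amini and Wu [2026] obtain local approximations of network equilibria under contraction or monotone coalescence assumptions.

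In this paper we find the optimal worst-case radius for the whole family of constant elasticity of substitution (CES) utilities. Suppose there are $n$ buyers with unit endowments, and each has its own elasticity, which is at least $\sigma$. For $n^{-1/2}\le\varepsilon\le1/2$, the radius that determines a buyer's utility to relative error $\varepsilon$ on every network is

$$\Theta(\varepsilon^{-1}\log n)\ \text{ if }\sigma\ge\tfrac12,\qquad\qquad \Theta(\varepsilon^{-1}n^{1/q(\sigma)})\ \text{ if }\sigma<\tfrac12,$$

where $q=q(\sigma)$ solves

$$\sqrt{\frac{\sigma}{1-\sigma}}\;=\;M(q):=\max_{t\ge1}\frac{t^{q-1}-t}{1+t^q}.\tag{1}$$

The local method of Kakade et al. [2004b] attains this radius, and no other method can improve its order. The bounds concern exact equilibria and shocks of arbitrary size. We conclude by showing that $q(\sigma)$ is also the critical dimension for spatial markets.

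Our main tool is a flow that is conserved at sellers and absorbed by buyers. Its use follows the cutoff (Caccioppoli) method for elliptic equations, and the restriction on $q$ is analogous to $L^p$-dissipativity (Cialdea and Maz'ya [2005]). The constant $M(q)$ is known from the numerical index of $L^q$ spaces (Martín and Merí [2009]). Elasticity $1/2$ is known as a threshold for a different problem, the complexity of CES exchange economies (Codenotti et al. [2005], Chen et al. [2017]).

## 2 CES Economies on Networks

An *economy* is a finite bipartite graph of *buyers* and *sellers*, without isolated vertices. We write $N(\cdot)$ for sets of neighbors. Seller $j$ has $g_j>0$ units of its own good. Buyer $i$ has a cash *endowment* $e_i>0$ and a utility for bundles $x_i=(x_{ij})_{j\in N(i)}$.

A utility is *CES with elasticity* $a$ if

$$u(x)=\Big(\sum_j c_jx_j^{(a-1)/a}\Big)^{a/(a-1)},\qquad c_j>0 .$$

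We include the usual limits: linear utility $\sum_jc_jx_j$ for $a=\infty$, Cobb-Douglas utility $\prod_jx_j^{c_j}$ with $\sum_jc_j=1$ for $a=1$, and Leontief utility $\min_jx_j/c_j$ for $a=0$. In a *$\sigma$-economy*, every buyer has a CES utility with some elasticity in $[\sigma,\infty]$. Degrees, supplies and coefficients are unrestricted. The model of Kakade et al. [2004b] is the case $\sigma=\infty$.

Prices $p\ge0$ and bundles $x$ form an *equilibrium* when two conditions hold:

1. Each $x_i$ maximizes $u_i$ subject to $p\cdot x_i\le e_i$.
2. For each seller $j$ we have $\sum_ix_{ij}\le g_j$, with equality if $p_j>0$.

Equilibria always exist for these utilities (Eisenberg [1961]).

We use two elementary facts about a buyer with endowment $e$ and optimal bundle $x$. First, homogeneity gives

$$p\cdot x=e,\qquad p\cdot y\ge e\,u(y)/u(x)\quad\text{for every bundle }y.\tag{2}$$

Second, if $a>0$ then all prices the buyer faces are positive. If also $a<\infty$, then the spending $p_jx_j$ is proportional to $c_j^ap_j^{1-a}$.

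## 3 Local Approximation of Equilibria

The *$k$-neighborhood* of a buyer $o$ is the economy formed by the buyers within distance $2k$ of $o$, together with all their sellers. In the terminology of Kakade et al. [2004b], it has a seller frontier. The local method reports an equilibrium of this economy.

We say that two positive numbers *differ by $\varepsilon$* if the larger is at least $1+\varepsilon$ times the smaller. The *radius* $K_\sigma(n,\varepsilon)$ is the least $k$ with the following property. Whenever two $\sigma$-economies, each with at most $n$ buyers of unit endowment, have the same $k$-neighborhood of $o$, the equilibrium utilities of $o$ do not differ by $\varepsilon$.

One of the two economies may be the neighborhood itself, so an upper bound on the radius is a guarantee for the local method. A lower bound applies to every method that sees only the neighborhood.

For a set $A$ of sellers, an *equilibrium off $A$* satisfies condition 1 for all buyers and condition 2 for all sellers outside $A$. Comparing two such states allows arbitrary changes in supply and outside demand at $A$. In particular, a global equilibrium restricts to an equilibrium of the $k$-neighborhood off the sellers at distance $2k+1$.

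Finally, let $B$ be a set of buyers with no neighbor in $A$. The *$q$-capacity* between them is

$$\mathrm{Cap}_q(B,A)=\min_\eta\sum_ie_i\Big(\max_{j\in N(i)}\eta_j-\min_{j\in N(i)}\eta_j\Big)^q,$$

where $\eta$ ranges over maps from sellers to $[0,1]$ that equal $1$ on $N(B)$ and $0$ on $A$. It depends only on the graph and the endowments.

## 4 Locality of the Network: Theory

We now state our results. Complete proofs are in the Appendix, where we also check that (1) defines a continuous increasing bijection $q:[0,1/2)\to[2,\infty)$. The positive constants $c,C$, and those implicit in asymptotic notation, depend only on $\sigma$ (and on $d$ for lattices).

The first theorem applies to each individual network, with arbitrary endowments.

**Theorem 1** *(Capacity Bound) Consider two equilibria off $A$ of a $\sigma$-economy, with prices $p$ and $p'$. Let $B$ be a set of buyers with no neighbor in $A$, and let $0<\varepsilon\le1$. Let $Z$ be the total endowment of the buyers in $B$ whose utilities differ by $\varepsilon$. If $\sigma>0$, add to $Z$ the revenue $\max(p_j,p_j')g_j$ of each seller with $N(j)\subseteq B$ whose prices differ by $\varepsilon$.*

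*(i) If $\sigma<1/2$ and $q=q(\sigma)$, then*
$$Z\le C\varepsilon^{-q}\,\mathrm{Cap}_q(B,A).$$

*(ii) If $\sigma\ge1/2$ and the distance from $B$ to $A$ exceeds $2k$ for an integer $k\ge1$, then*
$$Z\le \frac{C\sum_ie_i}{(\exp(c\varepsilon k)-1)^2}.$$

Our main result shows that the radii implied by these bounds are sharp.

**Theorem 2** *(Radius) Fix $\sigma\in[0,\infty]$. For large $n$, uniformly over $n^{-1/2}\le\varepsilon\le1/2$,*

$$K_\sigma(n,\varepsilon)=\begin{cases}\Theta\big(\varepsilon^{-1}n^{1/q(\sigma)}\big),&\sigma<1/2,\\[2pt] \Theta\big(\varepsilon^{-1}\log n\big),&\sigma\ge1/2.\end{cases}$$

*For $\sigma>0$, the same estimates hold if we ask instead for the prices of those sellers of $o$ whose revenue is at least $1$. The lower bounds are attained by pairs of economies that differ only in the supply of one seller.*

Theorem 1 also answers the question of Christiansen et al. [2024]. Given an unweighted graph on $n$ vertices, make each non-isolated vertex a seller of one unit. Make each edge a unit buyer with equal linear utility for its endpoints. Equilibrium spending is then a locally fair orientation in their sense, so the prices are the local densities by their Theorem 9. Every price is at least $1/2$, since each buyer spends at least $1/2$ at some cheapest endpoint. Part (ii) with $B=N(j)$ shows that radius $O(\varepsilon^{-1}\log n)$ suffices.

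Some restriction on utilities is needed for any sublinear radius. One level of nesting already destroys locality.

**Theorem 3** *If Leontief buyers and buyers with utility $\min(x_1,x_2+x_3)$ are allowed, the radius is at least $n-1$ for all $n\ge2$ and $0<\varepsilon\le1/2$.*

## 5 Locality of the Network: Examples

**Values of the Exponent:** With $\omega=t-1/t$, the fraction in (1) is $\omega/(\omega^2+2)$ for $q=4$ and $\omega/(\omega^2+1)$ for $q=6$. Thus $M(4)^2=1/8$ and $M(6)^2=1/4$. For fixed $\varepsilon$ we obtain the following radii.

| Least elasticity $\sigma$ | $0$ | $\approx0.049$ | $1/9$ | $1/5$ | $\ge1/2$ |
|---|---|---|---|---|---|
| Order of the radius | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/6}$ | $\log n$ |

**How a Shock Travels:** The intuition for the lower bound is as follows. A chain of linear buyers can carry a relative price change $\ell$, but the money required grows by a factor $\exp(\ell)$ per link. Small changes therefore travel far. A buyer with elasticity below $1/2$ can convert a small rise in one price into a larger fall in another. A shock can thus cross the network as a tiny price change and be amplified near its destination. Amplification by a factor $G$ takes about $G^q$ buyers, and allows a journey of about $G/\varepsilon$ links.

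**Scope:** These are worst-case results. For $0<\sigma<1/2$, our examples combine buyers of elasticity $\sigma$ with linear buyers and a few Cobb-Douglas buyers. We claim no such lower bound when all buyers share one elasticity in this range. Nor do we establish the exponential convergence observed in preferential attachment networks, whose diameters can be smaller than our worst-case radius.

## 6 An Application to Spatial Economies

Call an economy *$d$-dimensional* if its traders are placed at points of $\mathbb Z^d$ so that neighbors are at $\ell_1$-distance at most $1$, and the total endowment at each point is at most $1$. A point may hold any finite number of traders.

We say that $\sigma$-economies are *local in dimension $d$* if for all $m,\varepsilon>0$ there is a $k$ with the following property. Take any $d$-dimensional $\sigma$-economy and any two equilibria off the sellers at $\ell_1$-distance at least $k$ from the origin. Then no buyer at the origin with endowment at least $m$ has utilities that differ by $\varepsilon$.

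**Theorem 4** *(Critical Dimension) The $\sigma$-economies are local in dimension $d$ if and only if $\sigma\ge1/2$ or $d\le q(\sigma)$.*

Thus CES economies are local on the line and in the plane. They are local in three dimensions exactly when $\sigma\ge M(3)^2/(1+M(3)^2)\approx0.049$, and in four exactly when $\sigma\ge1/9$. Below the threshold, supplies arbitrarily far away can change the utility of a buyer of fixed endowment by a factor $3/2$.

## References

H. Amini and Z. Wu. Local weak limits for equilibrium and risk in economic networks. arXiv:2609.27107, 2026.

K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 22, 1954.

B. Birnbaum, N. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. In *EC*, 2011.

X. Chen, D. Paparas, and M. Yannakakis. The complexity of non-monotone markets. *Journal of the ACM*, 64, 2017.

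Y. K. Cheung, R. Cole, and Y. Tao. Dynamics of distributed updating in Fisher markets. In *EC*, 2018.

A. B. Christiansen, I. van der Hoog, and E. Rotenberg. Local density and its distributed approximation. arXiv:2411.12694, 2024.

A. Cialdea and V. Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. *J. Math. Pures Appl.*, 84, 2005.

B. Codenotti, B. McCune, S. Penumatcha, and K. Varadarajan. Market equilibrium for CES exchange economies: Existence, multiplicity, and computation. In *FSTTCS*, 2005.

E. Eisenberg. Aggregation of utility functions. *Management Science*, 7, 1961.

I. Fisher. PhD thesis, Yale University, 1891.

B. Hajek. Balanced loads in infinite networks. *Annals of Applied Probability*, 6, 1996.

S. Kakade, M. Kearns, and L. Ortiz. Graphical economics. In *COLT*, 2004a.

S. Kakade, M. Kearns, L. Ortiz, R. Pemantle, and S. Suri. Economic properties of social networks. In *NIPS*, 2004b.

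D. Levin and Y. Peres. Pólya's theorem on random walks via Pólya's urn. *American Mathematical Monthly*, 117, 2010.

M. Martín and J. Merí. A note on the numerical index of the $L_p$ space of dimension two. *Linear and Multilinear Algebra*, 57, 2009.

P. Rebeschini and S. Tatikonda. Locality in network optimization. arXiv:1509.06246, 2015.

## 7 Appendix

We first isolate the algebraic inequality behind (1), and use it to analyze a single buyer. We then sum over the network to get the upper bounds, and finally construct the matching examples.

### 7.1 The Exponent

For $\kappa,t>0$ and $\kappa^2t^2<\zeta<1$, define

$$F(\kappa,t,\zeta)=\frac{(t^2+\zeta)(\kappa^2+\zeta)}{(1-\zeta)(\zeta-\kappa^2t^2)}.$$

**Lemma 5** *The function $M$ is a continuous increasing bijection from $[2,\infty)$ to $[0,1)$. If $\kappa\ge M(q)$ and $t\ge1$, then $F\ge t^{2q-2}$. If $q>2$ and $\kappa=M(q)$, equality holds for some $t>1$ and admissible $\zeta$.*

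**Proof:** The fraction in (1) equals $1/t-(t+1/t)/(1+t^q)$. It is jointly continuous, lies in $[0,1/t)$, and vanishes if $q=2$ or $t=1$. For $t>1$ it increases strictly to $1/t$ as $q\to\infty$. This gives the first claim, and shows that for $q>2$ the maximum is attained at some $t>1$.

Put $S=\zeta+\kappa^2t^2/\zeta\ge2\kappa t$. Then

$$F=\frac{t^2+\kappa^2+S}{1+\kappa^2t^2-S}\ge\Big(\frac{t+\kappa}{1-\kappa t}\Big)^2,$$

with equality at $\zeta=\kappa t$. The condition $\kappa\ge M(q)$ gives $t+\kappa\ge t^{q-1}(1-\kappa t)$, and the bound follows. If $\kappa=M(q)$, this last inequality is an equality at the maximizing $t$. That forces $\kappa t<1$, so $\zeta=\kappa t$ is admissible. □

### 7.2 Economics of a Single Buyer

For upper bounds we may assume $\sigma\le1/2$. In this subsection and the next, let $q=q(\sigma)$ if $\sigma<1/2$, and let $q=2$ if $\sigma=1/2$. Fix $\delta\in(0,1]$, put $h(s)=s/(1+s)$, and define a nondecreasing weight

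$$w(s)=\begin{cases}1,&\sigma=0,\\ h(\min(s,\delta))^{q-2},&0<\sigma<1/2,\\ \mathbf 1\{s\ge\delta\},&\sigma=1/2.\end{cases}$$

Consider a buyer with optimal bundles $x,x'$ at prices $p,p'$. Write $b_j=p_jx_j$, $b_j'=p_j'x_j'$, $v_j=\log(p_j'/p_j)$ and $\Delta_j=|p_j'-p_j|$. The *flow* from seller $j$ into the buyer is

$$\theta_j=w(|v_j|)\,(p_j'-p_j)(x_j-x_j').$$

Zero prices occur only if $\sigma=0$, and then the weight is simply $1$. Define the net inflow $D$, the outflow $D^-$, and, for $\sigma>0$, the displacement $X$:

$$D=\sum_j\theta_j,\qquad D^-=\sum_j\max(-\theta_j,0),\qquad X=\sum_{j:\,|v_j|\ge2\delta/\sigma}\Delta_j\max(x_j,x_j').$$

**Lemma 6** *(Absorption) For a buyer with unit endowment and elasticity $a\ge\sigma$:*

*(a) $D\ge0$, $\;D^-\le2$, and $(D^-)^q\le CD^{q-1}$.*

*(b) If $\sigma=1/2$, then $\delta D^-\le D$.*

*(c) If $\sigma>0$, then $D\ge c\,\delta\,w(\delta)X$.*

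*The constants do not depend on $a$, on $\delta$, or on the number of goods.*

**Proof:** If $\theta_j<0$, price and quantity move in the same direction, so $|\theta_j|\le\max(b_j,b_j')$. Hence $D^-\le2$. For the remaining claims, put $f(s)=w(s)(1-e^{-s})$ and distinguish three cases.

*Case 1: $a\ge1$.* For every nondecreasing function $\psi$,

$$\sum_jb_j'\psi(v_j)\le\sum_jb_j\psi(v_j).\tag{3}$$

For finite $a$, this holds because $b$ and $b'$ are probability vectors and $b_j'/b_j$ is nonincreasing in $v_j$. For $a=\infty$, it holds because $b_j'>0$ and $b_l>0$ imply $v_j\le v_l$.

The function $\phi(v)=w(|v|)(e^v-1)$ is nondecreasing, and $\theta_j=b_j\phi(v_j)+b_j'\phi(-v_j)$. Let

$$\Psi(v)=\phi(v)+\phi(-v)=f(|v|)(e^{|v|}-1).$$

Apply (3) to $-\phi(-v)$, to $\phi(v)$, and to $f(v)\mathbf 1\{v>0\}$. This gives, respectively,

$$D\ge\sum_jb_j\Psi(v_j),\qquad D\ge\sum_jb_j'\Psi(v_j),\qquad D^-\le\sum_jb_jf(|v_j|).$$

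Since $f(s)\le s^{q-1}$, we have $\Psi(v)\ge|v|f(|v|)\ge f(|v|)^{q/(q-1)}$. Jensen's inequality gives (a). If $\sigma=1/2$, then $f$ vanishes below $\delta$, which gives (b). For (c), note that $f(\delta)\ge\delta w(\delta)/2$ and

$$X\le\sum_{|v_j|\ge\delta}(b_j+b_j')(e^{|v_j|}-1)\le 2D/f(\delta).$$

*Case 2: $0<\sigma\le a<1$.* By the formula for CES spending, there is a number $z$ such that

$$b_j'=b_je^{(1-a)v_j-z},\qquad x_j'=x_je^{-av_j-z}.\tag{4}$$

Exchanging the two states leaves $\theta$ and $X$ unchanged, so assume $z\ge0$. Let

$$P=\{j:v_j>z/(1-a)\},\qquad Q=\{j:-z/a<v_j<0\}.$$

Spending rises exactly on $P$, and $\theta_j$ can be negative only on $Q$. For $j\in P\cup Q$, equation (4) gives $\theta_j=\mu_j(b_j'-b_j)$, where

$$\mu_j=\frac{w(|v_j|)}{\Gamma(v_j)},\qquad \Gamma(v)=\frac1{e^{av+z}-1}-\frac1{e^v-1}>0 .$$

We will show that the rates $\mu_j$ are larger on $P$ than on $Q$.

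Let $\Gamma_0(v)=1/(av+z)-1/v$. The function $1/(e^s-1)-1/s$ extends continuously to $s=0$ and is increasing, since its derivative is $s^{-2}-(2\sinh(s/2))^{-2}$. We have $av+z<v$ on $P$ and $av+z>v$ on $Q$. Therefore

$$\Gamma\le\Gamma_0\ \text{ on }P,\qquad \Gamma\ge\Gamma_0\ \text{ on }Q.$$

When $z>0$, it follows that

$$\Gamma\le(1-a)/z\ \text{ on }P,\qquad\Gamma\ge1/z\ \text{ on }Q.\tag{5}$$

If $Q$ is empty, then $D^-=0$ and (a), (b) are immediate. Otherwise $z>0$ and $P$ is nonempty. Take $j\in P$ and $l\in Q$, and write $v=v_j$ and $y=-v_l$.

If $\sigma=1/2$, then $y<z/a\le z/(1-a)<v$. Thus $w(y)\le w(v)$, and (5) gives

$$\mu_j\ge2\mu_l.\tag{6}$$

If $\sigma<1/2$, we claim that

$$\mu_j\ge(1+c\,h(z))\,\mu_l.\tag{7}$$

For $y\ge v$, the definition of $w$ gives

$$\frac{w(y)}{w(v)}\le\Big(\frac yv\cdot\frac{1+v}{1+y}\Big)^{q-2}.\tag{8}$$

Choose $\beta>1$ with $\beta^{q-2}=(1-\sigma)^{-1/2}$. If $y\le\beta v$, then $w(y)/w(v)\le\beta^{q-2}$. By (5), $\mu_j/\mu_l\ge(1-\sigma)^{-1/2}$, which suffices since $h\le1$.

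If $y>\beta v$, set $\kappa^2=a/(1-a)$, $t^2=y/v$ and $\zeta=z/((1-a)v)$. Then $\kappa^2t^2<\zeta<1$ and $\kappa\ge M(q)$. Substitution and Lemma 5 give

$$\frac{\Gamma(-y)}{\Gamma(v)}\ge\frac{\Gamma_0(-y)}{\Gamma_0(v)}=t^{-2}F(\kappa,t,\zeta)\ge(y/v)^{q-2}.$$

By (8) and $v>z$,

$$\frac{\mu_j}{\mu_l}\ge\Big(\frac{1+y}{1+v}\Big)^{q-2}\ge\big(1+(\beta-1)h(z)\big)^{q-2}.$$

This proves (7).

Let $\mu^+=\min_P\mu_j$ and $\mu^-=\max_Q\mu_l$, each taken to be $0$ if its set is empty. In all cases $\mu^-\le\mu^+$. Let $\tau=\sum_P(b_j'-b_j)$, which also equals the total fall in spending outside $P$. Then

$$D^-\le\mu^-\tau,\qquad D+D^-\ge\mu^+\tau .$$

For $\sigma=1/2$, (6) gives $D\ge D^-$, which proves (a) and (b). For $\sigma<1/2$, (7) gives $D\ge c\,h(z)D^-$. On $Q$ we also have $|\theta_l|\le b_lf(z/\sigma)\le Cb_lh(z)^{q-1}$. Hence

$$(D^-)^q\le C\big(h(z)D^-\big)^{q-1}\le CD^{q-1},$$

which proves (a).

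For (c), put $T_j(\mu)=\theta_j+\mu(b_j-b_j')$. For each $\mu\in[\mu^-,\mu^+]$, these terms are nonnegative and sum to $D$. It suffices to show that for each $j$ with $|v_j|\ge2\delta/\sigma$, one of $T_j(\mu^-)$ and $T_j(\mu^+)$ is at least $c\,\delta w(\delta)\Delta_j\max(x_j,x_j')$.

Suppose $v_j>0$. Then $x_j>x_j'$ and $\theta_j\ge w(\delta)\Delta_jx_j(1-e^{-\sigma\delta})$. If $j\notin P$, then $T_j(\mu^-)\ge\theta_j$. If $j\in P$, then $w(v_j)$ is the maximum value of $w$, so (5) gives $\mu^-\le(1-a)\mu_j$. Thus $T_j(\mu^-)\ge\sigma\theta_j$.

Suppose $v_j=-y<0$ and $z<\delta$. Then $x_j'\ge e^\delta x_j$, so

$$T_j(\mu^-)\ge\theta_j\ge w(\delta)\Delta_jx_j'(1-e^{-\delta}).$$

Finally, suppose $v_j=-y<0$ and $z\ge\delta$. Then $P$ is nonempty and all its weights equal $w(\delta)$. By (5), $\mu^+\ge w(\delta)z/(1-a)$, so

$$\frac{T_j(\mu^+)}{w(\delta)}\ge\Delta_j(x_j'-x_j)+\frac z{1-a}(b_j-b_j').$$

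If $x_j'\le x_j$, then $x_j-x_j'\le zx_j$ and $b_j-b_j'\ge\Delta_jx_j$. The right side is then at least $\sigma\delta\Delta_jx_j$. If $x_j'>x_j$, use

$$b_j-b_j'\ge b_j(1-e^{-(1-a)y})\ge(1-a)\Delta_jx_j.$$

The right side is then at least $\Delta_j(x_j'-x_j+\delta x_j)\ge\delta\Delta_jx_j'$. This proves (c).

*Case 3: $\sigma=0$ and $a<1$.* Only (a) is needed, with $q=2$. Let $y_j=\sqrt{x_jx_j'}$. Then $u(y)^2\ge u(x)u(x')$, directly for $a=0$ and by Cauchy-Schwarz for $0<a<1$. By (2), $(p+p')\cdot y\ge2$. Therefore

$$D=(p+p')\cdot(x+x')-4\ge\sum_j(p_j+p_j')\Big(\sqrt{x_j}-\sqrt{x_j'}\Big)^2 .$$

When $\theta_j<0$ we have $\Delta_j(\sqrt{x_j}+\sqrt{x_j'})^2\le4\max(b_j,b_j')$. Cauchy-Schwarz now gives $(D^-)^2\le8D$. □

### 7.3 Economics of the Network

For a buyer $i$ with endowment $e_i$, the quantities $\theta_{ij}$, $D_i$, $D_i^-$ and $X_i$ scale linearly with $e_i$. Thus Lemma 6(a) reads $D_i^-\le2e_i$ and $(D_i^-)^q\le Ce_iD_i^{q-1}$.

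**Proof:** (of Theorem 1) We first show that

$$Z\le C\varepsilon^{-q}\sum_{i\in B}D_i.\tag{9}$$

If $\sigma=0$ and $r$ is the ratio of the utilities of buyer $i$, then (2) gives $D_i\ge e_i(r+1/r-2)$. This is at least $e_i\varepsilon^2/2$ when the utilities differ by $\varepsilon$.

If $\sigma>0$, take $\delta=\sigma\varepsilon/8$, so that $X_i$ counts the goods with $|v_j|\ge\varepsilon/4$. Suppose $u_i(x_i)\ge(1+\varepsilon)u_i(x_i')$; the reverse case is symmetric. By (2), $(p'-p)\cdot x_i\ge\varepsilon e_i$. Goods with $v_j<\varepsilon/4$ contribute at most $\varepsilon e_i/2$, so $X_i\ge\varepsilon e_i/2$. Similarly, each seller counted in $Z$ contributes at least $\Delta_jg_j\ge\frac\varepsilon2\max(p_j,p_j')g_j$ to $\sum_BX_i$. Thus $Z\le(4/\varepsilon)\sum_BX_i$, and Lemma 6(c) gives (9).

For $j\notin A$ we have $\sum_i\theta_{ij}\le0$, because the good sells out in the state where its price is higher. Let $\eta$ be admissible in the definition of capacity, with minimum $\underline\eta_i$ and maximum $\overline\eta_i$ on $N(i)$. Multiplying by $\eta_j^q$ and summing over sellers gives

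$$\sum_i\underline\eta_i^{\,q}D_i\le\sum_i\big(\overline\eta_i^{\,q}-\underline\eta_i^{\,q}\big)D_i^-.\tag{10}$$

For (i), put $s_i=\overline\eta_i-\underline\eta_i$. By Lemma 6(a) and Young's inequality, the $i$th term on the right is at most

$$C\big(\underline\eta_i^{\,q-1}s_i+s_i^q\big)D_i^-\le C\big(\underline\eta_i^{\,q}D_i\big)^{1-1/q}(e_is_i^q)^{1/q}+Ce_is_i^q\le\tfrac12\underline\eta_i^{\,q}D_i+Ce_is_i^q .$$

All $D_i$ are nonnegative and $\underline\eta_i=1$ on $B$. Hence $\sum_BD_i\le C\,\mathrm{Cap}_q(B,A)$, and (9) gives (i).

For (ii), recall that $q=2$. Let $2d_j+1$ be the distance from seller $j$ to $B$, and put

$$\lambda=1+\frac\delta8,\qquad\eta_j=\frac{\lambda^{\max(k-d_j,0)}-1}{\lambda^k-1},\qquad s=\frac{\lambda-1}{\lambda^k-1}.$$

Then $\overline\eta_i\le\lambda\underline\eta_i+s$ and $\lambda^2-1\le\delta/2$. By Lemma 6(a) and (b), the $i$th term on the right of (10) is at most

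$$\Big(\tfrac\delta2\underline\eta_i^2+2\lambda s\underline\eta_i+s^2\Big)D_i^-\le\tfrac34\underline\eta_i^2D_i+Ce_is^2 .$$

Thus $\sum_BD_i\le Cs^2\sum_ie_i$, and (9) gives (ii). □

### 7.4 Networks that Transmit Shocks

A *line* has sellers $0,\dots,k$, a buyer $o$ adjacent only to seller $0$, and for $1\le j\le k$ a buyer, called *stage $j$*, adjacent to sellers $j-1$ and $j$. We build two states at once. Good $j$ has price $1$ in one state, where we call it *dear*, and price $\exp(-\ell_j)$ in the other. We call $\ell_j\in(0,\infty]$ its *level*.

Let $J_j$ be the amount by which the buyers constructed before stage $j+1$ reduce their consumption of good $j$ when it is dear. We choose stage $j+1$ to increase its consumption by exactly this amount, and we set supplies equal to total consumption. The two states are then equilibria of two economies that differ only in $g_k$.

Give $o$ endowment $m$, and set $\ell_0=\log(1+\varepsilon)$. Then $J_0=m\varepsilon$, and both the utilities of $o$ and the prices of good $0$ differ by $\varepsilon$.

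**Lemma 7** *Suppose good $j-1$ has level $\ell\le1$, and let $J=J_{j-1}>0$. Stage $j$ can be either of the following.*

*(Link) A linear buyer with any endowment $e_j>J$, giving $\ell_j=\ell$ and $J_j=J+e_j(\exp(\ell)-1)$.*

*(Converter) For $0<\sigma<1/2$ and $q=q(\sigma)$, a buyer of elasticity $\sigma$, giving*
$$\ell_j=\ell/\gamma,\qquad J_j=\gamma^{q-1}\exp(O(\ell))\,J.$$
*Here $\gamma>1$ depends only on $\sigma$. The endowment is $\Theta(J/\ell)$, and is proportional to $J$ for fixed $\ell$.*

**Proof:** A link values its two goods equally, and they have equal prices in each state. When they are dear, it buys $J$ units of good $j-1$ and $e_j-J$ units of good $j$. Otherwise it buys only good $j$.

For a converter, take $\kappa^2=\sigma/(1-\sigma)$, and take $t>1$ and $\zeta$ attaining equality in Lemma 5. Put $\gamma=t^2$, $v=\ell/\gamma$ and $z=(1-\sigma)\zeta v$, so that $\sigma\ell<z<(1-\sigma)v$. Name the states so that the prices of goods $j-1$ and $j$ are $(1,e^{-v})$ in the first and $(e^{-\ell},1)$ in the second. Define $b_1,b_2>0$ by

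$$b_1\big(1-e^{\sigma\ell-z}\big)=J,\qquad b_2\big(e^{(1-\sigma)v-z}-1\big)=b_1\big(1-e^{-(1-\sigma)\ell-z}\big).$$

Give the buyer endowment $b_1+b_2=\Theta(J/\ell)$, and choose its coefficients so that it spends $(b_1,b_2)$ in the first state.

The second equation says that (4), with this $z$, preserves total spending. So (4) describes the optimal bundle in the second state. The first equation then says that the buyer takes $J$ more of good $j-1$ when it is dear. Finally, $J_j=b_2e^v(1-e^{-\sigma v-z})$. Expanding the exponentials,

$$\frac{J_j}J=e^{O(\ell)}\frac{((1-\sigma)\ell+z)(\sigma v+z)}{((1-\sigma)v-z)(z-\sigma\ell)}=e^{O(\ell)}F(\kappa,t,\zeta)=e^{O(\ell)}\gamma^{q-1}.$$

□

**Proof:** (of Theorem 2) For the upper bounds, apply Theorem 1 to the common $k$-neighborhood, with $B=\{o\}$ and $A$ the sellers at distance $2k+1$. If the utilities of $o$ differ by $\varepsilon$, then $Z\ge1$. For $\sigma<1/2$, the function equal to $1-r/k$ at distance $2r+1$ shows that $\mathrm{Cap}_q\le n/k^q$. Hence $k\le Cn^{1/q}/\varepsilon$. For $\sigma\ge1/2$, part (ii) gives $k\le C\varepsilon^{-1}\log n$. For the price of a seller $j$ of $o$, use $B=N(j)$ and replace $k$ by $k-1$.

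For the lower bounds, take $m=1$, so that seller $0$ has revenue at least $1$. By homogeneity, a stage with integer endowment can be replaced by identical unit buyers. A line with $k$ stages and at most $n$ unit buyers shows that the radius is at least $k$, since its two economies have the same $(k-1)$-neighborhood of $o$.

*The case $\sigma\ge1/2$.* Use links with $e_j=\lfloor J_{j-1}\rfloor+1$. Such a link satisfies

$$e_j\le J_{j-1}+1,\qquad J_j+1\le\exp(\ell)\,(J_{j-1}+1).\tag{11}$$

The number of buyers is therefore at most $(1+\varepsilon)^{k+1}/\varepsilon$. This is at most $n$ whenever $(1+\varepsilon)^{k+1}\le\sqrt n$, which allows $k=\Omega(\varepsilon^{-1}\log n)$.

*The case $0<\sigma<1/2$.* Begin with $S$ converters. Their levels decrease geometrically, so the factors $\exp(O(\ell))$ have product $\Theta(1)$. Hence $J_s=\Theta(\varepsilon\gamma^{s(q-1)})$, and converter $s$ has endowment $\Theta(\gamma^{sq})$.

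We make these endowments integers as we go. If converter $s$ would have endowment $E$, first increase $J_{s-1}$ by the factor $\lceil E\rceil/E$. To do so, attach unit Cobb-Douglas buyers to seller $s-1$. Each spends a chosen fraction of its money there, and the rest at a private seller whose price is the same in both states. The increase required is at most $J_{s-1}/E=O(\ell_{s-1})$, so $O(1)$ such buyers suffice. The factors are $1+O(\gamma^{-sq})$ and have bounded product, so the preceding estimates remain valid.

Now append $\lceil1/\ell_S\rceil=\Theta(\gamma^S/\varepsilon)$ links as in (11). Each has endowment $O(\varepsilon\gamma^{S(q-1)}+1)$. The total number of buyers is

$$O\big(\gamma^{Sq}+\gamma^S/\varepsilon\big).$$

Choose $S$ maximal with $\gamma^S\le cn^{1/q}$. Since $q>2$ and $\varepsilon\ge n^{-1/2}$, the total is at most $n$ for small $c$. The line has length $\Omega(n^{1/q}/\varepsilon)$.

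*The case $\sigma=0$.* Give goods $1,2,\dots$ level $\infty$, and make consecutive goods dear in opposite states. All stages are Leontief buyers. Stage $1$ has unit endowment. It buys the bundle $(1,\,2\varepsilon/(1-\varepsilon^2))$ when good $0$ is dear, and $1-\varepsilon$ times this bundle otherwise. Both purchases cost $1$, and

$$J_1=\frac{2\varepsilon^2}{1-\varepsilon^2}\le3\varepsilon^2.\tag{12}$$

A later stage $j$ has endowment $E>J=J_{j-1}$. It buys $(E,\,E^2/(E-J))$ when good $j-1$ is dear, and $(E-J,\,E)$ otherwise. At every stage the two bundles are proportional and exhaust the budget, so both are optimal for one Leontief utility. We obtain

$$1/J_j=1/J_{j-1}-1/E,$$

and the construction can continue as long as the right side is positive.

Take $L=\lfloor\sqrt n/(4\varepsilon)\rfloor\le n/4$ later stages, each with $E=\lfloor n/(2L)\rfloor$. Then $L/E\le4L^2/n\le1/(4\varepsilon^2)<1/J_1$, as required. There are at most $2+n/2$ buyers. □

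**Proof:** (of Theorem 3) Use $o$ and stage $1$ from the last case, so that $J=J_1<1$ by (12). Give goods $1,\dots,n-1$ level $\infty$, all dear in the same state.

For $j\ge2$, let stage $j$ be a unit buyer with utility $\min(y_j,x_{j-1}+x_j)$. Here $y_j$ is its consumption from a private seller of one unit, whose price is $0$ when the other goods are dear and $1$ otherwise. A unit of utility costs $1$ in both states. It is therefore optimal to take $y_j=1$, with $(x_{j-1},x_j)=(J,1-J)$ in the dear state and $(0,1)$ in the other. This gives $J_j=J$, so the line extends to $n-1$ stages. □

**Proof:** (of Theorem 4) Suppose $\sigma<1/2$ and $d\le q=q(\sigma)$. At $\ell_1$-distance $r$ from the origin, let $\eta=1-\log r/\log k$, truncated to $[0,1]$, with $\eta=1$ at the origin. For a buyer $o$ at the origin,

$$\mathrm{Cap}_q(\{o\},A)\le C(\log k)^{-q}\sum_{r=0}^{k+1}(1+r)^{d-1-q}\le C(\log k)^{1-q}.$$

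This tends to $0$, so Theorem 1 gives locality. If $\sigma\ge1/2$, apply this argument to some $\sigma'<1/2$ with $q(\sigma')\ge d$.

Now suppose $\sigma<1/2$ and $d>q(\sigma)$. Increasing $\sigma$ slightly only shrinks the class of economies, so we may assume $\sigma>0$. Take $\varepsilon=1/2$ and any $k$. We construct a random line of length $k$, and then average it.

Let $\Lambda=\gamma^{q/d}$ and fix $H$ with $H(\Lambda-1)\ge2$. For each $s\ge1$, place a converter at a uniformly random integer stage in $[H\Lambda^s,H\Lambda^{s+1})$. Let every other stage $j$ be a link with $e_j=2J_{j-1}$, and stop at stage $k$.

If there are $s$ converters among the first $j\ge1$ stages, then $\Lambda^s=\Theta(j)$. Thus $\ell_j=\Theta(j^{-d/q})$, which is summable. By Lemma 7,

$$J_j=\Theta\big(m\gamma^{s(q-1)}\big)=\Theta\big(mj^{\,d-d/q}\big).$$

A link at stage $j$ therefore has endowment $O(mj^{d-1})$. A converter there has endowment $O(mj^d)$, but occurs with probability $O(1/j)$. So the expected endowment of stage $j$ is $O(mj^{d-1})$.

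Independently, choose a lattice path by Pólya's urn, as in Levin and Peres [2010]. Start at $Y_0=0$, and obtain $Y_{j+1}$ by adding $1$ to coordinate $r$ with probability $(Y_j(r)+1)/(j+d)$. By induction, $Y_j$ is uniform on the $\binom{j+d-1}{d-1}$ nonnegative points with coordinate sum $j$. Place $o$ at the origin, and place seller $j$ and stage $j$ at $Y_j$. The expected endowment at every point is then at most $Cm$, uniformly in $k$.

There are finitely many outcomes. Take one copy of the line for each, and multiply its endowments, supplies and bundles by the probability of that outcome. Label the states so that good $0$ is dear in the first state in every copy. Merge all copies of seller $0$, and all copies of $o$. By homogeneity, the two states remain equilibria off the sellers at distance $k$.

For $m\le1/C$, this is a $d$-dimensional $\sigma$-economy. Its buyer $o$ has endowment $m$ and utilities in the ratio $3/2$. Since $m$ does not depend on $k$, locality fails. □
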